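\documentclass[letterpaper, 10 pt, conference, twoside]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\viol}{\mathrm{viol}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{\LARGE \bf The sample complexity of almost-invariant polytopes for stable black-box switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many state--successor pairs of a black-box switched linear system are needed to find a polytope whose invariance condition fails with probability at most $\epsilon$. In dimension $n$, if the joint spectral radius is below a known constant less than one, then $\tilde O(n^2/\epsilon^2)$ independent noise-free pairs suffice. This holds for every state distribution and any number of hidden modes, even infinitely many, when the mode is drawn independently of the state. If the state can inflate the mode probabilities by a factor $\Gamma$, the bound is multiplied by $\Gamma$. The polytope can be constrained to lie between two given symmetric polytopes whenever a contractive convex set does. For a worst-case state distribution, we prove a lower bound that matches up to logarithms. It requires $\epsilon$ and $\log(\Gamma n/\epsilon)/n$ to be small, and also $\epsilon\le 1/(3n)$ in the unconstrained problem. In the constrained problem, polynomially many pairs still suffice when an adversary picks each state after seeing the current polytope. These results concern the amount of data: the methods that attain them use exhaustive search.
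\end{abstract}

\section{Introduction}
A switched linear system applies, at each step, one matrix from a set of modes. When the set is allowed to be infinite, the model also covers linear systems with uncertain or time-varying parameters. Invariant sets are a basic tool for analyzing the safety of such systems \cite{BM08}. Polytopes are a natural choice, because every system with joint spectral radius less than one has an invariant polytope, whereas it need not have an invariant ellipsoid \cite{J09}.

For a black-box system, the set has to be inferred from snapshots, that is, from pairs formed by a state and its successor under a hidden mode. The scenario approach \cite{CC05,CG08} gives a quadratic Lyapunov function with violation probability $\epsilon$ from $O(n^2/\epsilon)$ snapshots, provided that a common one exists, see \cite{KBJT19,BJW21}. Sums of squares reduce the conservatism \cite{RWJ21}. However, no fixed degree covers all stable systems \cite{AJ16}, and for a given stability margin the known guarantees need a degree that grows with the number of modes or with the dimension \cite{PJ08}. Wang and Jungers \cite{WJ20} dispense with a fixed template. They build a polytope by a convex hull iteration on the data and bound its violation probability a posteriori. This iteration can need almost exponentially many snapshots, even for one mode (Section \ref{sec:ex}).

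One can also identify the modes first \cite{VBJ26}. For Gaussian states and independent switching, noise-free mixtures of linear regressions are now known to be recoverable in polynomial time \cite{CQW26}. Such guarantees deteriorate as the least likely mode becomes rare. With infinitely many modes, identification can be impossible: a uniformly random rotation and a uniformly random orthogonal matrix produce snapshots with the same law. This leaves a basic question. Can a data-driven method succeed on \emph{every} system with a given stability margin, using a number of snapshots that is polynomial in the dimension and independent of the number of modes?

We answer this question for the chance-constrained guarantee of \cite{WJ20}, and we find the order of the required sample size. There are three contributions, all for noise-free data and a fixed, known stability margin. First, $\tilde O(\Gamma n^2/\epsilon^2)$ independent snapshots suffice for every state distribution, where $\Gamma$ measures the dependence of the mode on the state and equals one under independence (Theorem \ref{thm:upper}). Second, no method can improve on this by more than logarithmic factors for all state distributions, in the parameter range of Theorem \ref{thm:lower}. Removing the conservatism of quadratic certificates therefore changes the dependence on $\epsilon$ from $1/\epsilon$ to $1/\epsilon^2$. Third, given inner and outer bounds on a contractive set, polynomially many snapshots suffice even if the states depend arbitrarily on the current candidate (Theorem \ref{thm:online}). Such dependence occurs in adaptive sampling \cite{VBJ25} and in counterexample-guided synthesis \cite{BS22}.

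The reason for the upper bounds is that, at any single state, the gauge of a maximal admissible set \cite{GT91,BM08} is determined by a few modes. A small surrogate system therefore always has an almost-invariant polytope for the true one, although it need not fit the snapshots. We make this precise with the leave-one-out argument of \cite{GW01,CC05}. The adaptive method combines the weight update of \cite{LW94} with a volume argument for sums of norms. The lower bound uses Assouad's method \cite{T09}.

Both methods search an exponentially large family. We also give a semidefinite variant, which returns convex semialgebraic sets and has polynomial size when $\epsilon$, $\Gamma$ and the margin are fixed and the overshoot is polynomial.

Section \ref{sec:pre} states the problem and Section \ref{sec:method} describes the methods. Section \ref{sec:bound} contains the guarantees and the lower bounds. Section \ref{sec:ex} analyzes the convex hull iteration on an example. The longer proofs are in the appendix.

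\textbf{Notation}. We assume $n\ge2$ and write $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$ and its unit sphere is $\mathbb S_{n-1}$. A convex body is a compact convex set with the origin in its interior, and a C-polytope is a convex body that is a polytope. The gauge of a convex body $S$ is $\|x\|_S=\min\{a\ge0:x\in aS\}$. If $S$ is symmetric, meaning $S=-S$, then $\|B\|_S$ is the induced norm of a matrix $B$. The letters $C,c$ denote positive absolute constants. The symbol $\tilde O$ hides logarithmic factors and the dependence on the stability margin.

\section{Preliminaries and problem statement}\label{sec:pre}
Consider the system
\begin{align}\label{eqn:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad A_{\sigma(t)}\in\mathcal A,
\end{align}
where $\mathcal A\subset\mathbb R^{n\times n}$ is a bounded Borel set, finite or not. Its joint spectral radius is
\begin{align*}
\rho(\mathcal A)=\lim_{j\to\infty}\ \sup_{A_1,\dots,A_j\in\mathcal A}\|A_j\cdots A_1\|^{1/j}.
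\end{align*}
A set $K$ is \emph{$\bar\rho$-contractive} if $AK\subseteq\bar\rho K$ for all $A\in\mathcal A$, and \emph{invariant} if this holds with $\bar\rho=1$. If $\rho(\mathcal A)<\bar\rho$, then some symmetric convex body is $\bar\rho$-contractive \cite[Prop.~1.4]{J09}. By homogeneity, a convex body $S$ is invariant exactly when $\|Ax\|_S\le\|x\|_S$ for all $x$ and all $A\in\mathcal A$.

Let $\mathbb P$ be an unknown probability law of pairs $(x,A)\in\mathbb R^n\times\mathcal A$. A \emph{snapshot} is the pair $(x,y)$ with $y=Ax$. Neither $A$ nor a label for it is observed. The snapshot \emph{violates} $S$ if $\|y\|_S>\|x\|_S$.

\begin{definition}\label{def:viol}
A convex body $S$ is \emph{$\epsilon$ almost-invariant under $\mathbb P$} if
\begin{align*}
\viol(S):=\mathbb P\{(x,A):\|Ax\|_S>\|x\|_S\}\le\epsilon.
\end{align*}
\end{definition}

This is the probability considered in \cite[Thm.~3]{WJ20}, where $x$ is uniform on $\mathbb S_{n-1}$ and there are $M$ equiprobable modes. In that setting, $\viol(S)\le\epsilon/M$ implies that the inequality holds for all modes outside a set of states of measure $\epsilon$ \cite[Cor.~1]{WJ20}. We place no restriction on the law of the state or on the number of modes. We only quantify how much the mode can depend on the state.

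\begin{assumption}\label{ass:dep}
There are a known number $\Gamma\ge1$ and an unknown probability measure $\pi$ on $\mathcal A$ such that the conditional law of $A$ given $x$ is at most $\Gamma\pi$.
\end{assumption}

If the mode is independent of the state, as in \cite{WJ20}, then $\Gamma=1$. Every switching law among $M$ modes satisfies the assumption with $\Gamma=M$.

In safety analysis, the set should contain an initial set $X$ and lie in a safe set $Y$. This requirement also excludes very elongated sets, which can be almost-invariant for trivial reasons.

\begin{assumption}\label{ass:safe}
A rate $\bar\rho\in(0,1)$, a number $\kappa\ge2$ and symmetric C-polytopes $X\subseteq Y\subseteq\kappa X$ are known. There is an unknown $\bar\rho$-contractive symmetric convex body $K$ with $X\subseteq K\subseteq Y$.
\end{assumption}

If $\rho(\mathcal A)<\bar\rho$, this holds for any symmetric C-polytope $X$ with $Y=\kappa X$ and $\kappa$ large enough. The assumption gives
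\begin{align}\label{eqn:order}
\|x\|_Y\le\|x\|_K\le\|x\|_X\le\kappa\|x\|_Y.
\end{align}

We study two problems. The \emph{constrained problem} is to find an $\epsilon$ almost-invariant C-polytope between $X$ and $Y$ under Assumption \ref{ass:safe}. The \emph{unconstrained problem} is to find any $\epsilon$ almost-invariant C-polytope, knowing only a number $\bar\rho$ with $\rho(\mathcal A)<\bar\rho<1$.

\section{Data-driven computation of almost-invariant polytopes}\label{sec:method}
This section constructs a finite family of polytopes that does not depend on the system and always contains a good candidate. Assumption \ref{ass:safe} is in force, and we set
\begin{align*}
\lambda=\bar\rho^{1/3},\quad k=\Big\lceil\frac{\log\kappa}{1-\lambda}\Big\rceil,\quad
\Lambda=\log\Big(1+\frac{4k\kappa^3}{1-\lambda}\Big).
\end{align*}
Note that $\kappa\lambda^k\le1$ and $1-\lambda\ge(1-\bar\rho)/3$.

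\subsection{Surrogate systems}
For a tuple of matrices $\mathcal B=(B_1,\dots,B_m)$, define the norm
\begin{align*}
V_{\mathcal B}(x)=\max_{0\le\ell\le k}\ \max_{i_1,\dots,i_\ell\in[m]}\|B_{i_\ell}\cdots B_{i_1}x\|_Y.
\end{align*}
Its unit ball $S(\mathcal B)$ is a symmetric C-polytope. It consists of the states that remain in $Y$ for $k$ steps under arbitrary switching among the $B_i$.

\begin{lemma}\label{lem:loo}
Let $B_1,\dots,B_{m+1}$ be i.i.d.\ matrices with $\|B_i\|_K\le\lambda$, and let $\mathcal B=(B_1,\dots,B_m)$. For every $x\in\mathbb R^n$,
\begin{align*}
\Pr\{V_{\mathcal B}(B_{m+1}x)>V_{\mathcal B}(x)\}\le\frac{k}{m+1}.
\end{align*}
\end{lemma}
Proof: Let $\mathcal B^+=(B_1,\dots,B_{m+1})$. By (\ref{eqn:order}), every product $Q$ of $k+1$ of these matrices satisfies $\|Qx\|_Y\le\lambda^{k+1}\kappa\|x\|_Y\le\|x\|_Y$. Hence
\begin{align}\label{eqn:plus}
V_{\mathcal B}(B_{m+1}x)\le V_{\mathcal B^+}(x).
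\end{align}
Call an index $i$ essential if deleting $B_i$ from $\mathcal B^+$ lowers the value $V_{\mathcal B^+}(x)$. Fix a product that attains this value. Every essential index occurs in it, so at most $k$ indices are essential. By exchangeability, $m+1$ is essential with probability at most $k/(m+1)$. When it is not, the right side of (\ref{eqn:plus}) equals $V_{\mathcal B}(x)$. $\Box$

The polytope $S(\mathcal B)$ may depend on all $m$ matrices. The lemma counts the essential matrices at one state at a time, which is why the dimension does not appear in it.

\subsection{A finite family of polytopes}
The modes are never observed, so we cannot draw the tuple in Lemma \ref{lem:loo}. We list all tuples up to rounding instead. Let $\eta=(1-\lambda)/(2k\kappa^2)$. Let $\mathcal G$ be a maximal subset of $\{B:\|B\|_Y\le\kappa\}$ that contains $0$ and whose points are more than $\eta$ apart in the norm $\|\cdot\|_Y$. Every matrix in this ball is within $\eta$ of $\mathcal G$, and comparing volumes gives $|\mathcal G|\le(1+2\kappa/\eta)^{n^2}$. Define
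\begin{align*}
\mathcal H_m=\{S(\mathcal B):\mathcal B\in\mathcal G^m,\ X\subseteq S(\mathcal B)\}.
\end{align*}
This family contains $Y$, all its members lie between $X$ and $Y$, and
\begin{align}\label{eqn:size}
\log|\mathcal H_m|\le mn^2\Lambda.
\end{align}

\begin{proposition}\label{prop:family}
For every probability measure $\pi$ on $\mathcal A$, there is a random element $S^*$ of $\mathcal H_m$ such that, for $A\sim\pi$ independent of $S^*$ and for every $x\in\mathbb R^n$,
\begin{align*}
\Pr\{\|Ax\|_{S^*}>\lambda\|x\|_{S^*}\}\le\frac{k}{m+1}.
\end{align*}
\end{proposition}
Proof: Draw $A_1,\dots,A_m$ independently from $\pi$ and put $B_i=A_i/\lambda^2$. Then $\|B_i\|_K\le\lambda$ and $\|B_i\|_Y\le\kappa$. Let $B_i'$ be a nearest point of $\mathcal G$ to $B_i$, and let $S^*=S(\mathcal B')$.

By (\ref{eqn:order}), $\|B_i-B_i'\|_K\le\kappa\eta\le1-\lambda$, so $\|B_i'\|_K\le1$. Thus $V_{\mathcal B'}\le\|\cdot\|_K\le\|\cdot\|_X$, which shows that $S^*\in\mathcal H_m$.

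Let $Q$ be a product of at most $k$ of the $B_i$, and let $Q'$ be the corresponding product of the $B_i'$. Replacing one factor at a time gives
\begin{align*}
\|(Q-Q')x\|_Y\le k\kappa\eta\|x\|_K\le\tfrac12(1-\lambda)\|x\|_Y.
\end{align*}
Both $V_{\mathcal B}$ and $V_{\mathcal B'}$ dominate $\|\cdot\|_Y$. Each is therefore at most $1+(1-\lambda)/2\le\lambda^{-1/2}$ times the other. Consequently, $V_{\mathcal B}(Ax)\le\lambda^2V_{\mathcal B}(x)$ implies $V_{\mathcal B'}(Ax)\le\lambda V_{\mathcal B'}(x)$. Now apply Lemma \ref{lem:loo} with $B_{m+1}=A/\lambda^2$. $\Box$

\subsection{The proposed data-driven methods}
Algorithm \ref{algo:batch} treats a batch of independent snapshots. It selects a surrogate by the invariance condition alone.

\begin{algorithm}[h]
\caption{Selection from a batch of snapshots}
\begin{algorithmic}[1]
\REQUIRE $\mathcal H_m$ and snapshots $(x_i,y_i)$, $i\in[N]$
\ENSURE A C-polytope $\hat S$
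\STATE For each $S\in\mathcal H_m$, count the snapshots that violate $S$;
\STATE Return a member $\hat S$ with the smallest count.
\end{algorithmic}
\label{algo:batch}
\end{algorithm}

If the next state can depend on the candidate, good performance on past data no longer protects a single member of $\mathcal H_m$. Algorithm \ref{algo:online} averages the norms of all members. An average of polyhedral norms is polyhedral, so each $S_t$ is a C-polytope between $X$ and $Y$.

\begin{algorithm}[h]
\caption{Sequential averaging of norms}
\begin{algorithmic}[1]
\REQUIRE $\mathcal H_m$ and a number of rounds $T$
\ENSURE C-polytopes $S_1,\dots,S_T$
\STATE Set $w(S)\leftarrow1$ for all $S\in\mathcal H_m$;
\FOR{$t=1,\dots,T$}
\STATE Set $V_t\leftarrow\sum_Sw(S)\|\cdot\|_S$;
\STATE Announce $S_t=\{x:V_t(x)\le\sum_Sw(S)\}$;
\STATE Observe a snapshot $(x_t,y_t)$;
\STATE Halve $w(S)$ for each $S$ with $\|y_t\|_S>\lambda\|x_t\|_S$.
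\ENDFOR
\end{algorithmic}
\label{algo:online}
\end{algorithm}

\section{Probabilistic guarantees and their optimality}\label{sec:bound}

\subsection{Independent snapshots}

\begin{theorem}\label{thm:upper}
Let $\epsilon,\beta\in(0,1)$ and $m=\lceil4\Gamma k/\epsilon\rceil$. Suppose that $N$ snapshots are drawn independently from a law satisfying Assumption \ref{ass:dep}.

(i) Suppose that Assumption \ref{ass:safe} holds and
\begin{align}\label{eqn:N1}
N\ge\frac{12}{\epsilon}\Big(mn^2\Lambda+\log\frac2\beta\Big).
\end{align}
The output of Algorithm \ref{algo:batch} satisfies $X\subseteq\hat S\subseteq Y$, and $\viol(\hat S)\le\epsilon$ with probability at least $1-\beta$.

(ii) Suppose instead that $\rho(\mathcal A)<\bar\rho<1$. Form $\mathcal H_m$ with $\kappa=n$ and with $X,Y$ the unit balls of $\ell_1$ and $\ell_\infty$. Run Algorithm \ref{algo:batch} over all invertible linear images of the members of $\mathcal H_m$. Then $\viol(\hat S)\le\epsilon$ with probability at least $1-\beta$, provided that
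\begin{align}\label{eqn:N2}
N\ge C\,\frac{\Gamma n^2\log n}{(1-\bar\rho)\epsilon^2}\log\frac{n}{1-\bar\rho}+\frac C\epsilon\log\frac1\beta.
\end{align}
\end{theorem}
Proof: (i) By Assumption \ref{ass:dep}, Proposition \ref{prop:family} and Fubini's theorem, $\mathbb E\,\viol(S^*)\le\Gamma k/(m+1)\le\epsilon/4$. So some fixed $S_0\in\mathcal H_m$ has $\viol(S_0)\le\epsilon/4$. By the Chernoff bound, more than $\epsilon N/2$ snapshots violate $S_0$ with probability at most $e^{-\epsilon N/12}$. If $\viol(S)>\epsilon$, then at most $\epsilon N/2$ snapshots violate $S$ with probability at most $e^{-\epsilon N/8}$. By (\ref{eqn:size}) and (\ref{eqn:N1}), the union of these events over $\mathcal H_m$ has probability at most $\beta$. Outside this union, $\viol(\hat S)\le\epsilon$. Part (ii) is proved in the appendix. $\Box$

For fixed $\bar\rho$, both bounds are $\tilde O(\Gamma n^2/\epsilon^2)$. The bound (\ref{eqn:N2}) involves neither the norms of the modes nor the shape of their invariant sets.

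\begin{remark}
The union bound over the polytopes with $\viol(S)>\epsilon$ uses neither assumption. If we accept $\hat S$ only when at most $\epsilon N/2$ snapshots violate it, the probability of accepting a polytope with $\viol(\hat S)>\epsilon$ is at most $\beta$ for any i.i.d.\ data. The assumptions ensure that an acceptable polytope is found.
\end{remark}

\subsection{Adaptively chosen states}
We now allow $x_t\ne0$ to depend arbitrarily on the system, on the past and on $S_t$. Assumption \ref{ass:dep} is read conditionally: given $x_t$ and the past, the law of the mode in round $t$ is at most $\Gamma\pi$, with the same $\pi$ in all rounds.

The next lemma shows that a sum of norms which is violated must gain volume when the offending terms are halved.

\begin{lemma}\label{lem:vol}
Let $V$ and $W$ be norms on $\mathbb R^n$ with $W\le V$, and let $y\ne0$. Then
\begin{align*}
\int e^{-V+W/2}\ \ge\ \exp\Big(\frac{W(y)}{2V(y)}\Big)\int e^{-V}.
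\end{align*}
\end{lemma}
Proof: Let $Z$ have density proportional to $e^{-V}$. Choose a linear form $\varphi$ with $|\varphi|\le W$ and $\varphi(y)=W(y)$. The directional derivative of $V$ satisfies $|\partial_yV|\le V(y)$ almost everywhere. Since $\int\partial_y(\varphi e^{-V})=0$,
\begin{align*}
W(y)=\mathbb E[\varphi(Z)\,\partial_yV(Z)]\le V(y)\,\mathbb E\,W(Z).
\end{align*}
The ratio of the two integrals is $\mathbb E\,e^{W(Z)/2}$, so Jensen's inequality gives the claim. $\Box$

\begin{theorem}\label{thm:online}
Suppose that Assumption \ref{ass:safe} and the conditional form of Assumption \ref{ass:dep} hold. Let $\epsilon\in(0,1)$ and
\begin{align*}
m=\Big\lceil\frac{4n\Gamma k}{(1-\lambda)\epsilon}\Big\rceil,\qquad
T\ge\frac{8mn^3\Lambda}{(1-\lambda)\epsilon}.
\end{align*}
In Algorithm \ref{algo:online}, the expected number of rounds in which $(x_t,y_t)$ violates $S_t$ is at most $\epsilon T$. In particular, $T=\tilde O(\Gamma n^4/\epsilon^2)$ rounds suffice.
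\end{theorem}
Proof: Let $W_t$ be the part of the sum $V_t$ whose weights are halved in round $t$, so that $V_{t+1}=V_t-W_t/2$. Suppose that the snapshot violates $S_t$. The remaining terms satisfy
\begin{align*}
(V_t-W_t)(y_t)\le\lambda V_t(x_t)<\lambda V_t(y_t),
\end{align*}
so $W_t(y_t)>(1-\lambda)V_t(y_t)$. By Lemma \ref{lem:vol}, $\log\int e^{-V_t}$ increases by at least $(1-\lambda)/2$ in this round. It does not decrease in any round.

Let $h(S)$ be the number of times that $w(S)$ is halved. For every $S\in\mathcal H_m$,
\begin{align*}
V_1\le\kappa|\mathcal H_m|\,\|\cdot\|_Y,\qquad V_{T+1}\ge2^{-h(S)}\|\cdot\|_Y.
\end{align*}
The integral of $e^{-a\|\cdot\|_Y}$ is proportional to $a^{-n}$. Hence the number of violations is at most
\begin{align*}
\frac{2n}{1-\lambda}\big(\log\kappa+\log|\mathcal H_m|+h(S)\big).
\end{align*}
Take for $S$ the random polytope $S^*$ of Proposition \ref{prop:family}, drawn independently of the whole run. Conditioning on $x_t$ and the past in each round gives $\mathbb E\,h(S^*)\le\Gamma kT/m$. Since $\log\kappa\le\Lambda$, the expected number of violations is at most
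\begin{align*}
\frac{4mn^3\Lambda}{1-\lambda}+\frac{2n\Gamma kT}{(1-\lambda)m}\le\epsilon T.\qquad\Box
\end{align*}

Theorem \ref{thm:online} allows the measure of almost-invariance to be attached to the set itself.

\begin{corollary}\label{cor:self}
In Theorem \ref{thm:online}, suppose that each mode is drawn from $\pi$ independently of the state and the past. Let $\hat S=S_\tau$, with $\tau$ uniform on $[T]$ and independent of the run.

(i) If $x_t$ is drawn uniformly from $S_t$, then
\begin{align*}
\mathbb E\int\frac{\mathrm{vol}\{x\in\hat S:Ax\notin\hat S\}}{\mathrm{vol}(\hat S)}\,d\pi(A)\le\epsilon.
\end{align*}

(ii) If an oracle supplies a state $x_t$ at which the probability of violating $S_t$ is at least half of its supremum over all states, then
\begin{align*}
\mathbb E\,\sup_{x\in\hat S}\pi\{A:Ax\notin\hat S\}\le2\epsilon.
\end{align*}
\end{corollary}
Proof: Theorem \ref{thm:online} bounds the expectation of $\pi\{A:\|Ax_\tau\|_{\hat S}>\|x_\tau\|_{\hat S}\}$ by $\epsilon$. Both claims follow, because $x\in S$ and $Ax\notin S$ imply $\|Ax\|_S>\|x\|_S$. $\Box$

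Part (i) is almost-invariance in the volume sense of \cite{DJ99}, which does not depend on the coordinates. Part (ii) reduces a guarantee at every state to the task of finding bad states. We do not construct such an oracle.

The exhaustive search can be avoided if one accepts more data, gives up polytopes and drops the constraints $X,Y$. The following variant applies online gradient descent \cite{Z03} to sos-convex forms, which were used as Lyapunov functions in \cite{AJ13}. Its comparison function is the moment series familiar from the theory of the $p$-radius \cite{P97}. A form $P$ is \emph{sos-convex} if $v^T\nabla^2P(x)v$ is a sum of squares in $(x,v)$.

\begin{proposition}\label{prop:sdp}
Suppose that the conditional form of Assumption \ref{ass:dep} holds, and that every product of $j$ modes has Euclidean operator norm at most $\kappa\bar\rho^j$, for known $\kappa\ge1$ and $\bar\rho\in(0,1)$. Let $\epsilon\in(0,1)$, let $q$ be the least positive even integer with $4\Gamma\bar\rho^q\le\epsilon$, and let $T\ge64\kappa^{2q}n^{q/2}/\epsilon^2$. By solving one semidefinite program of size $n^{O(q)}$ per round, one can announce convex bodies $S_1,\dots,S_T$ with at most $\epsilon T$ violations in expectation.
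\end{proposition}

The proof is in the appendix.

\subsection{Lower bounds}
Under Assumption \ref{ass:safe}, some convex body has no violations at all. In such a case one expects a sample size proportional to $1/\epsilon$, as in the scenario approach. The next theorem shows that the factor $1/\epsilon^2$ in Theorem \ref{thm:upper} is nevertheless necessary, and so are the factors $n^2$ and $\Gamma$.

\begin{theorem}\label{thm:lower}
Let $\bar\rho\in(0,1)$, $\Gamma\ge1$ and $0<\epsilon\le10^{-4}$, and suppose that $\log(\Gamma n/\epsilon)\le c\bar\rho^6n$. There are boxes $X,Y$ and a finite family of systems with sampling laws that have the following properties. Each system has finitely many modes. Assumptions \ref{ass:dep} and \ref{ass:safe} hold with $\kappa=2n/\bar\rho^3$. The state has the same distribution on $\mathbb S_{n-1}$ throughout the family. Moreover, if
\begin{align}\label{eqn:lower}
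N\le\frac{c\,\bar\rho^{12}\,\Gamma n^2}{\epsilon^2\log^2(\Gamma n/\epsilon)},
\end{align}
then the following statements hold.

(i) Every method, possibly randomized, that maps $N$ independent snapshots to a convex body $S$ with $X\subseteq S\subseteq Y$ has $\viol(S)>\epsilon$ with probability at least $1/3$ on some member of the family.

(ii) If also $\epsilon\le1/(3n)$, the same holds without the constraint $X\subseteq S\subseteq Y$.
\end{theorem}

The proof, given in the appendix, hides about $\Gamma n^2/\epsilon$ bits in the modes, up to a logarithmic factor. Convexity forces an almost-invariant set to encode most of these bits, while one snapshot carries only about $\epsilon$ bits of information on them. The systems have $\rho(\mathcal A)\le\bar\rho$. Replacing $\bar\rho$ by $\bar\rho/2$ gives the strict inequality of the unconstrained problem.

One might hope to replace Definition \ref{def:viol} by exact invariance under most of the modes. This needs exponentially many observations, even if they reveal whole matrices.

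\begin{proposition}\label{prop:exp}
Let $\bar\rho\in(0,1)$, $n\ge C\bar\rho^{-6}$ and $N\le\exp(c\bar\rho^6n)$. Consider any method that maps $N$ independent matrices with law $\pi$ to a convex body $S$. There is a law $\pi$ on a finite set with joint spectral radius at most $\bar\rho$ such that, with probability at least $1/3$,
\begin{align*}
\pi\{A:AS\subseteq S\}<0.99.
\end{align*}
\end{proposition}

This is also proved in the appendix.

\section{An example}\label{sec:ex}
We compare Theorem \ref{thm:upper} with the iteration of \cite{WJ20}, which starts from $\tilde R_0=X$ and sets
\begin{align*}
\tilde R_{j+1}=\mathrm{conv}\big(\tilde R_j\cup\{\pm y_i/\|x_i\|_{\tilde R_j}:i\in[N]\}\big).
\end{align*}
As in the experiments there, take $X=[-1,1]^n$ and states uniform on $\mathbb S_{n-1}$. Let $n=2p$, write $x=(u,v)$ with $u,v\in\mathbb R^p$, and consider the single nilpotent mode $A(u,v)=(0,nu)$. The box $[-1,1]^p\times[-2n,2n]^p$ is $\frac12$-contractive. With $Y=2nX$ and fixed $\epsilon,\beta$, Theorem \ref{thm:upper} therefore needs $O(n^2\log^2n)$ snapshots.

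\begin{proposition}\label{prop:hull}
For this system and $N\le\exp(n/(200\log n))$, every iterate $\tilde R_j$, and also the limit set, has violation probability $1-o(1)$ as $n\to\infty$, uniformly over the data.
\end{proposition}
Proof: Let $S$ be an iterate or the limit. All iterates lie in $\{\|u\|_\infty\le1\}$, so $\|x_i\|_{\tilde R_j}\ge\|u_i\|/\sqrt p$. Every added point is thus parallel to some $(0,u_i)$ and has length at most $n\sqrt p$.

By homogeneity, we may take the new state $x=(u,v)$ to be standard Gaussian. Let $\theta=1/(5\sqrt{\log n})$. With probability $1-o(1)$, we have $\|u\|\ge\sqrt p/2$, $\|x\|_\infty\le2\sqrt{\log n}$, and $|u^Tu_i|\le\theta\|u\|\|u_i\|$ for all $i$. Indeed, the last condition fails with probability at most $2Ne^{-p\theta^2/2}$, by the bound on spherical caps in \cite{B97}.

On this event and for large $n$, the linear form $(u',v')\mapsto u^Tv'/\|u\|$ is at most $n\sqrt p\,\theta$ on $S$. Its value at $Ax$ is $n\|u\|$. Hence $\|Ax\|_S\ge1/(2\theta)>\|x\|_\infty\ge\|x\|_S$. $\Box$

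\section{Conclusions}
For a fixed stability margin, almost-invariant polytopes can be learned from $\tilde O(\Gamma n^2/\epsilon^2)$ independent noise-free snapshots, whatever the state distribution and the number of modes. In the range of Theorem \ref{thm:lower}, this is optimal up to logarithmic factors among distribution-free methods. In the constrained problem, a polynomial bound persists for adversarial states. Three questions remain open here. We do not know whether the optimal sample size can be reached in polynomial time, whether the dependence on $1-\bar\rho$ is necessary, or whether uniformly distributed states allow a better rate.

\appendix
\textbf{Proof of Theorem \ref{thm:upper}(ii)}: Let $K$ be a $\bar\rho$-contractive symmetric convex body. By Auerbach's lemma, there is an invertible matrix $U$ such that $UK$ lies between the unit balls of $\ell_1$ and $\ell_\infty$. In the coordinates $Ux$, Assumption \ref{ass:safe} holds with $\kappa=n$. As in part (i), the enlarged family contains a polytope $S_0$ with $\viol(S_0)\le\epsilon/4$. At most $\epsilon N/2$ snapshots violate $S_0$, except with probability $e^{-\epsilon N/12}$.

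Let $\Pi$ be the largest number of violation patterns that the enlarged family induces on $2N$ snapshots. The norm of a fixed $S\in\mathcal H_m$ is a maximum of at most $F=2n(m+1)^k$ linear forms. Whether $\|Uy\|_S>\|Ux\|_S$ is therefore determined by which of $F^2$ linear forms in $U$ are positive. Sauer's lemma for half-spaces in $\mathbb R^{n^2}$ gives
\begin{align*}
\Pi\le|\mathcal H_m|\,(2NF^2+1)^{n^2}.
\end{align*}
We have $k\le m$, $k\log(m+1)\le k\log k+m$ and $\Lambda\ge\log(4kn)$. Thus $\log\Pi\le Cmn^2\Lambda+n^2\log N$. Also,
\begin{align*}
n^2\log N\le n^2\log(32n^2/\epsilon)+\epsilon N/32.
\end{align*}
Since $m\ge1/\epsilon$, it follows that $\log\Pi\le Cmn^2\Lambda+\epsilon N/32$.

Let $\hat v(S)$ be the fraction of snapshots that violate $S$. The relative deviation inequality of Vapnik and Chervonenkis \cite{AS93} states that, for $a>0$, the probability that some member satisfies $\viol(S)-\hat v(S)>a\sqrt{\viol(S)}$ is at most $4\Pi e^{-a^2N/4}$. A member with $\viol(S)>\epsilon$ and $\hat v(S)\le\epsilon/2$ satisfies this with $a=\sqrt\epsilon/2$. The total failure probability is thus at most
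\begin{align*}
e^{-\epsilon N/12}+4\exp(Cmn^2\Lambda-\epsilon N/32),
\end{align*}
which is at most $\beta$ under (\ref{eqn:N2}). $\Box$

\textbf{Proof of Proposition \ref{prop:sdp}}: Identify a form $P$ of degree $q$ with the symmetric tensor such that $P(x)=\langle P,x^{\otimes q}\rangle$, and use the Frobenius norm. Let $P_1(x)=\|x\|^q$, and let $\mathcal C$ be the closed convex set of forms $P$ for which $P-P_1$ is sos-convex. For $P\in\mathcal C$, the set $\{P\le1\}$ is a convex body with gauge $P^{1/q}$.

In round $t$, announce $S_t=\{P_t\le1\}$. Let $I_t$ be the indicator of a violation, and put
\begin{align*}
g_t=I_t\frac{y_t^{\otimes q}}{P_t(y_t)}-\frac\epsilon2\,\frac{x_t^{\otimes q}}{P_t(x_t)},
\end{align*}
where the first term is zero if $I_t=0$. Then $\|g_t\|\le2$ and $\langle g_t,P_t\rangle=I_t-\epsilon/2$. Let $R=2\kappa^qn^{q/4}$, and let $P_{t+1}$ be the projection of $P_t-Rg_t/(2\sqrt T)$ onto $\mathcal C$. This projection is a semidefinite program. For any $P^*\in\mathcal C$ within distance $R$ of $P_1$, expanding $\|P_{t+1}-P^*\|^2$ and summing gives the usual bound
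\begin{align}\label{eqn:regret}
\sum_{t=1}^T\langle g_t,P_t-P^*\rangle\le2R\sqrt T\le\epsilon T/2.
\end{align}

With $A_1,A_2,\dots$ independent of law $\pi$, choose
\begin{align*}
P^*(x)=\sum_{j\ge0}(2\bar\rho^q)^{-j}\,\mathbb E\|A_j\cdots A_1x\|^q.
\end{align*}
For any matrix $B$, the form $\|Bx\|^q$ is sos-convex, as its Hessian shows, and has norm at most $\|B^TB\|_F^{q/2}\le n^{q/4}\|B\|^q$. So the $j$th term has norm at most $2^{-j}\kappa^qn^{q/4}$. Hence $P^*\in\mathcal C$ and $\|P^*-P_1\|\le R$. Shifting the series gives
\begin{align*}
\int P^*(Ax)\,d\pi(A)\le2\bar\rho^qP^*(x)\le\frac{\epsilon}{2\Gamma}P^*(x).
\end{align*}
A violation means that $P_t(y_t)>P_t(x_t)$. Therefore
\begin{align*}
\langle g_t,P^*\rangle\le\frac{P^*(y_t)-\frac\epsilon2P^*(x_t)}{P_t(x_t)},
\end{align*}
and the right side has nonpositive expectation given $x_t$ and the past. Taking expectations in (\ref{eqn:regret}) yields $\mathbb E\sum_tI_t\le\epsilon T$. $\Box$

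\textbf{Proof of Theorem \ref{thm:lower}}: Set $L=2/\bar\rho^3$, $w=10\epsilon$, $r=\lfloor n/2\rfloor-1$ and
\begin{align*}
J=\Big\lfloor\frac{\Gamma r}{192w}\Big\rfloor,\quad d=\lceil4L^2\log J\rceil,\quad p=\Big\lfloor\frac n{2d}\Big\rfloor.
\end{align*}
For $c$ small enough, the hypotheses give $r\ge n/4$, $J\ge\Gamma r/(384w)\ge\Gamma r$, $2\le d\le n/2$ and $p\ge n/(4d)$.

\emph{Step 1: the systems.} There are vectors $\phi_1,\dots,\phi_J\in\{\pm d^{-1/2}\}^d$ with $|\phi_j^T\phi_{j'}|\le1/L$ for $j\ne j'$. Indeed, for random signs a given pair fails with probability at most $2e^{-d/(2L^2)}\le2/J^2$, by Hoeffding's inequality. Replacing $\phi_j$ by $-\phi_j$ where necessary, we make all first coordinates positive.

Write a state as $(z,u,t)\in\mathbb R^{d\times p}\times\mathbb R^r\times\mathbb R$. Any remaining coordinates are ignored and set to zero by every mode. Let $e_1,\dots,e_r$ be the basis vectors of the block $u$, and let $e_0$ be that of the block $t$. For $(j,l)\in[J]\times[p]$, let $z_{jl}$ be the matrix whose $l$th column is $\phi_j$ and whose other columns vanish. We also view $z_{jl}$ as a state. All these states have unit length.

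The systems are indexed by $s\in\{0,1\}^{J\times p}$. Writing $z^{(l)}$ for the $l$th column of $z$, define the linear forms
\begin{align*}
a_j(z)=L\sum_{l=1}^ps_{jl}\,\phi_j^Tz^{(l)},\qquad b(z)=\sqrt d\sum_{l=1}^pz^{(l)}_1.
\end{align*}
Let $\mathcal D=(L/d)\mathbb Z\cap[-1,1]$, so that $|\mathcal D|\le d+1$. Then $b(z_{jl})=1$, $a_j(z_{jl})=Ls_{jl}$, and
\begin{align}\label{eqn:cross}
a_j(z_{j'l})=Ls_{jl}\,\phi_j^T\phi_{j'}\in\mathcal D\quad\text{for }j'\ne j.
\end{align}

A random \emph{row} is a linear form $f$ drawn as follows. With probability $1/2$, choose a uniform \emph{address} $j\in[J]$ and a uniform sign, and set $f=\pm a_j$. Otherwise choose $v$ uniformly in $\mathcal D$ and set $f=vb$; such a row has no address. Draw independently $r$ rows $f_1,\dots,f_r$, a uniform pair $(j_0,l_0)$ and a uniform index $i_0\in[r]$. These choices, whose law $\pi$ does not depend on $s$, define the mode $(z,u,t)\mapsto(z^+,u^+,t^+)$ with
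\begin{align*}
z^+&=\bar\rho\,t\,(1-s_{j_0l_0})\,z_{j_0l_0},\\
u^+&=\bar\rho\,(f_1(z),\dots,f_r(z)),\qquad t^+=\bar\rho\,u_{i_0}.
\end{align*}
We also write $\pi$ for the resulting law of the mode.

Let $Y=[-1,1]^n$, and let $K$ be the subset of $Y$ on which $|b(z)|\le1$ and $|a_j(z)|\le1$ for all $j$. By (\ref{eqn:cross}), $z_{jl}\in K$ whenever $s_{jl}=0$. It follows that $K$ is $\bar\rho$-contractive. Let $X$ be the subset of $Y$ on which all entries of $z$ are at most $1/\kappa=1/(Ln)$ in absolute value. Then $X\subseteq K$ and $Y\subseteq\kappa X$, so Assumption \ref{ass:safe} holds.

\emph{Step 2: the sampling law.} The state is $e_0$ with probability $w$, and uniform among the $z_{jl}$ with probability $1/3$. Otherwise it is uniform among $e_1,\dots,e_r$. At the states $e_0,\dots,e_r$, the mode has law $\pi$.

Let $E_j$ be the event that exactly one row has address $j$. Since $r\le J$,
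\begin{align*}
\pi(E_j)=\frac r{2J}\Big(1-\frac1{2J}\Big)^{r-1}\ge\frac r{4J}.
\end{align*}
At the state $z_{jl}$, use the law $(1-\theta)\pi+\theta\,\pi(\cdot\,|E_j)$, where $\theta=(\Gamma-1)r/(4J)\le1/4$. This law is at most $\Gamma\pi$, so Assumption \ref{ass:dep} holds. It gives $E_j$ a probability of at least $\max\{\pi(E_j),\theta\}\ge\Gamma r/(8J)$.

\emph{Step 3: an almost-invariant set reveals most of $s$.} Let $S$ be a convex body with $\viol(S)\le\epsilon$, and put $\tau=\|e_0\|_S>0$. Call $i\in[r]$ good if $\|e_i\|_S\ge\bar\rho\tau$. We claim that at least half of the indices are good. In case (i), all are good, since $X\subseteq S\subseteq Y$ forces $\|e_i\|_S=\tau=1$. In case (ii), each bad index gives the violating snapshot $(e_i,\bar\rho e_0)$, which has probability at least $1/(3r^2)$. More than $r/2$ bad indices would give $\viol(S)>1/(6r)\ge\epsilon$.

Define $\hat s_{jl}=1$ if $\bar\rho\|z_{jl}\|_S>\tau$, and $\hat s_{jl}=0$ otherwise. If $s_{jl}=0$ and $\hat s_{jl}=1$, then the snapshot $(e_0,\bar\rho z_{jl})$ violates $S$. It has probability $w/(Jp)$.

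Suppose that $s_{jl}=1$ and $\hat s_{jl}=0$, and condition on the state $z_{jl}$ and on $E_j$. With probability at least $1/4$, the row with address $j$ has a positive sign and a good position $i$. Given this sign and position, the successor is $\bar\rho(Le_i+\xi)$, where $\xi$ comes from the other rows and has a symmetric law. By convexity, at least one of $\|Le_i\pm\xi\|_S$ is at least $L\|e_i\|_S$. With conditional probability at least $1/2$, the successor therefore has gauge at least
\begin{align*}
\bar\rho^2L\tau=2\tau/\bar\rho>\|z_{jl}\|_S.
\end{align*}
These violations have total probability at least
\begin{align*}
\frac1{3Jp}\cdot\frac{\Gamma r}{8J}\cdot\frac18\ge\frac w{Jp}.
\end{align*}

The violation events attached to different wrong bits are disjoint. Hence the fraction of wrong bits in $\hat s$ is at most $\epsilon/w=1/10$.

\emph{Step 4: the snapshots do not reveal most of $s$.} Let $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance. It is jointly convex and subadditive over products, and the total variation distance satisfies $H^2\le\mathrm{TV}\le\sqrt2H$ \cite{T09}. Flip one bit $s_{jl}$. The state law does not change, so $H^2$ for one snapshot is the average, over the state, of $H^2$ for the successor. Only three kinds of state contribute.

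At $e_0$, the successor changes only if $(j_0,l_0)=(j,l)$. The contribution is at most $w/(Jp)\le\Gamma r/(192pJ^2)$.

At $z_{jl}$, the successor changes only if some row has address $j$. This has probability at most $\Gamma r/(2J)$, so the contribution is at most $\Gamma r/(6pJ^2)$.

At $z_{j'l}$ with $j'\ne j$, condition on the component of the mixture and, in the second component, on the position of the row with address $j'$. That row is unaffected. The other rows are independent. For each of them, the flip moves a mass of at most $1/J$ within $\mathcal D$, by (\ref{eqn:cross}). Every value in $\mathcal D$ has probability at least $1/(2|\mathcal D|)$ before and after the flip, because of the rows without an address. For one row, therefore,
\begin{align*}
H^2\le\frac{|\mathcal D|}4\Big(\sum|P-Q|\Big)^2\le\frac{d+1}{J^2}.
\end{align*}
These states have total probability at most $1/(3p)$, so they contribute at most $r(d+1)/(3pJ^2)$.

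The three contributions add up to at most $\Gamma rd/(pJ^2)$. If
\begin{align}\label{eqn:assouad}
N\le\frac{pJ^2}{50\,\Gamma rd},
\end{align}
then flipping one bit changes the law of the whole sample by at most $1/5$ in total variation. Take $s$ uniformly random, and compute $\hat s$ from the output $S$ by the rule of Step 3. Each bit is wrong with probability at least $2/5$. The fraction of wrong bits thus has expectation at least $2/5$, and it exceeds $1/10$ with probability at least $1/3$. By Step 3, $\viol(S)>\epsilon$ on this event. The same probability bound then holds for some fixed $s$.

Finally, the right side of (\ref{eqn:assouad}) is at least an absolute constant times $\Gamma n^2/(d^2\epsilon^2)$, and $d\le C\bar\rho^{-6}\log(\Gamma n/\epsilon)$. So (\ref{eqn:lower}) implies (\ref{eqn:assouad}). $\Box$

\textbf{Proof of Proposition \ref{prop:exp}}: Use the systems of Step 1 above with $r=p=1$, $d=n-2$ and $J=\lfloor e^{d/(4L^2)}\rfloor$, and drop the index $l$. For suitable constants, $N\le J/10$.

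Suppose that $\pi\{A:AS\subseteq S\}\ge0.99$, and define $\hat s$ as in Step 3. Every mode maps $e_1$ to $\bar\rho e_0$, so the index $1$ is good. If $s_j=0$ and $\hat s_j=1$, no mode with $j_0=j$ leaves $S$ invariant. This choice of $j_0$ has probability $1/J$. If $s_j=1$ and $\hat s_j=0$, no mode whose row has address $j$ and a positive sign leaves $S$ invariant. This choice of row has probability $1/(4J)$. The fraction of wrong bits is therefore at most $0.01+0.04<1/10$.

Now take $s$ uniformly random. Given the random choices that define them, the $N$ observed matrices depend on at most $2N\le J/5$ bits of $s$. The other bits remain independent and uniform. The expected fraction of wrong bits is thus at least $2/5$, and we conclude as in Step 4. $\Box$

\end{document}
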